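# Spectral Maximum Margin Similarity for Semi-Supervised Learning on Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The similarity margin of a point is its similarity to its own class minus its similarity to the best competing class. Learning guarantees based on this margin require dense similarities, while guarantees for Label Propagation (LP) pay for every edge between classes. We show that on any graph it is enough to compare the margin with the spectrum. Suppose every margin exceeds the mean of the $r$ largest eigenvalues. Then, in polynomial time, $l$ random labels give expected error at most $3r/l$, and $O(r\log r)$ labels chosen in advance give exact recovery. At most $q^{O(r)}$ such labelings into $q$ classes exist, and all can be listed in time $q^{O(r)}$ times a polynomial. These bounds on error, labels and count do not depend on the number of points, the degrees or the size of the cut. Violated margins cost only their hinge loss. Under a standard cryptographic assumption, no polynomial-time learner succeeds with $r^{1-\epsilon}$ random labels, even on graphs where $r^{\epsilon}$ labels suffice statistically.

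## 1 Introduction

Graph-based semi-supervised learning extends a few labels to a whole data set through a similarity graph. LP [2] does so by minimizing a smoothness energy. Yang, Chu, Wang and Huang [1] proposed to minimize the hinge loss of the similarity margins instead, and showed that LP is a limiting case. Their theorem bounds the loss of a classifier built from the labels of all the points. It leaves open how many labels a large margin requires, and when the maximum margin labeling can be computed.

Existing learning bounds do not answer these questions on sparse graphs. The bounds of [1, 3] average similarities over all $n$ points, so on a graph of bounded degree the margin is $O(1/n)$ and they are vacuous. Bounds for Laplacian methods [4, 5] and for label selection [6, 7] grow with the weight of the cut between the classes. Regression on the leading eigenvectors [8, 9] has an approximation error that further labels do not remove. In this paper we prove, for every symmetric similarity matrix, that

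$$\text{error}\ \le\ \text{hinge loss of the margins}\ +\ \frac{3\times\text{hinge loss of the eigenvalues}}{\text{number of labels}} .$$

The first term can vanish even when a constant fraction of the edges is cut. The same spectral quantity controls exact recovery and exact margin maximization. We also show that polynomial-time learners must pay for it almost linearly, although unrestricted learners need not.

The closest earlier results concern dense or expanding graphs. Balcan, Blum and Vempala [10] list clusterings with a dense margin by guessing the labels of a sample, an idea we reuse. For Max-Cut, a margin at every vertex is called local stability, and it has been exploited on dense, metric and expanding instances [11, 12]. With a single large eigenvalue, comparing margins with the spectrum is the usual certificate for semidefinite relaxations [13, 14]. With several, subspace enumeration and hierarchies [15, 16] give approximate solutions in time exponential in their number. Our learners are polynomial in that number, and our enumeration is exact. We also borrow the spectral splitting of indefinite quadratic programs [17], the GLM-tron update [18], control variates [19] and length-squared sampling [20]. The lower bound hides a key in rare examples, as in [21].

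## 2 Spectral Maximum Margin Similarity

We define the two hinge losses, state the guarantees, and then give the algorithms.

### 2.1 Notations

Let $S$ be any real symmetric $n\times n$ matrix, and let $w_1,\dots,w_n>0$ be normalizing weights. Put $M_{ij}=S_{ij}/w_i$ and $\pi_i=w_i/\sum_jw_j$. The choice $w_i=n$ is that of [1]. For a graph with nonnegative weights, the degrees $w_i=\sum_jS_{ij}$ make $M$ the random walk matrix.

The matrix $M$ is self-adjoint for $\langle f,g\rangle=\sum_i\pi_i\,f_i\cdot g_i$. Its eigenvalues are $\lambda_1\ge\dots\ge\lambda_n$, with orthonormal eigenvectors $\psi_1,\dots,\psi_n$.

There are $q\ge2$ classes. A labeling $y$ gives point $i$ a class $c_i$, which we encode by the basis vector $y_i\in\mathbb R^q$. The similarity margin of $i$ is

$$\gamma_i=\sum_{j:c_j=c_i}M_{ij}-\max_{c\ne c_i}\sum_{j:c_j=c}M_{ij}. \tag{1}$$

A soft labeling $u$ gives each point a probability vector $u_i\in\mathbb R^q$. Its error is $\mathrm{err}(u)=\sum_i\pi_i(1-u_{i,c_i})$, the error of predicting a class drawn from $u_i$. Predicting the most likely class has error at most $2\,\mathrm{err}(u)$.

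For real $\lambda<\gamma$, put $\Delta=\gamma-\lambda$ and

$$H=H(y)=\sum_i\pi_i\frac{(\gamma-\gamma_i)_+}{\Delta},\qquad N=\max\Big\{1,\ \sum_j\frac{(\lambda_j-\lambda)_+}{\Delta}\Big\}. \tag{2}$$

For $q=2$, $w_i=n$ and $\lambda=0$, the quantity $H$ is exactly the hinge loss of [1]. If

$$\frac{\lambda_1+\dots+\lambda_r}{r}<\gamma, \tag{3}$$

then choosing $\lambda=\lambda_r$ gives $N\le r$. This yields the form of the results quoted in the abstract.

### 2.2 Theoretical Guarantee

The first three theorems hold for all $S$, $w$ and $y$. No generative model is assumed.

**Theorem 1.** *Let $l\ge2$ be even. Given the labels of $l$ points drawn i.i.d. from $\pi$, Algorithm 1 returns in polynomial time a soft labeling $u$ with*

$$\mathbb E\,\mathrm{err}(u)\le H+\frac{3N}{l}.$$

*The algorithm uses $\lambda$ but not $\gamma$, so this holds for all $\gamma>\lambda$ at once.*

If the learner chooses which points are labeled, the number of labels no longer depends on the target error.

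**Theorem 2.** *Let $\epsilon,\delta\in(0,1]$. Before seeing any label, Algorithm 2 selects a random set of points of expected size $O(N\log(2N/\delta))$. If $H\le\delta\epsilon/72$, then from their labels it returns a labeling of error less than $\epsilon$ with probability at least $1-\delta$. Its running time is polynomial in the input size, $N$ and $\log(1/(\delta\epsilon))$. In particular, if all margins are at least $\gamma$, the choice $\epsilon=\min_i\pi_i$ recovers every label.*

The next theorem concerns the discrete optimization problem that [1] relaxes.

**Theorem 3.** *There is an absolute constant $C$ for which the following hold.*

*(a) At most $q^{CN}$ labelings have all margins at least $\gamma$. A randomized algorithm lists them all, with probability at least $0.99$, in time $q^{O(N)}$ times a polynomial. Hence the labeling that maximizes $\min_i\gamma_i$ subject to any given labels can be found exactly in this time, whenever the optimum is at least $\gamma$.*

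*(b) Suppose $\sum_j|S_{ij}|\le w_i$ for all $i$. With the same time and probability, $H$ can be minimized subject to any given labels within a factor $1+C/\Delta$.*

The quantity $N$ can be much larger than the number of eigenvalues above $\lambda$. Our last theorem shows that efficient learners cannot avoid this. It assumes that some pseudorandom function family has polynomial-time constructible formulas of logarithmic depth. This follows, for example, from the decisional Diffie–Hellman assumption [22].

**Theorem 4.** *Under this assumption, for every $\epsilon\in(0,1/2)$ there is a sequence of graphs with nonnegative weights, degree normalization, $q=2$, $\lambda=1/2$ and parameters $\gamma>1/2$, along which $N\to\infty$ and the following hold for the labelings with $H=0$.*

*(a) An unrestricted learner has worst-case expected error $o(1)$ from $\lceil N^{\epsilon}\rceil$ random labels.*

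*(b) Every polynomial-time learner has worst-case expected error at least $1/24-o(1)$ from at most $N^{1-\epsilon}$ random labels.*

*Both claims remain true with $N$ replaced by the least $r$ satisfying (3).*

All proofs are given in the Appendix.

### 2.3 Margin Propagation for Semi-Supervised Learning

Let $k$ be the number of eigenvalues above $\lambda$. Define

$$\phi_i=\big(\sqrt{\lambda_j-\lambda}\,\psi_j(i)\big)_{j\le k}\in\mathbb R^k,\qquad \Phi u=\sum_i\pi_i\phi_iu_i^T\in\mathbb R^{k\times q}.$$

Matrices in $\mathbb R^{k\times q}$ carry the Frobenius inner product and norm $|\cdot|$. Let $B$ be the operator with eigenvectors $\psi_j$ and eigenvalues $(\lambda-\lambda_j)_+$. Then

$$M-\lambda I=\Phi^*\Phi-B,\qquad B\succeq0,\qquad \sum_i\pi_i|\phi_i|^2\le N\Delta. \tag{4}$$

A parameter $\theta\in\mathbb R^{k\times q}$ is propagated to all points by a convex program over soft labelings, with a fixed rule for ties:

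$$u(\theta)\in\arg\min_u\ \tfrac12\langle u,Bu\rangle-\langle\theta,\Phi u\rangle. \tag{5}$$

For a random walk matrix and $\lambda=1$, the quadratic term is the energy of LP. Lowering $\lambda$ removes the penalty on the top $k$ eigenvectors, and those directions are learned from the labels.

**Algorithm 1.** Let $m=l/2$. Let $\theta_1$ be the mean of $\phi_iy_i^T$ over the first $m$ labeled points. For $t=1,\dots,m$, compute $u_t=u(\theta_t)$, take the next labeled point $i$, and set

$$\theta_{t+1}=\theta_t-\tfrac1m\,\phi_i(u_{t,i}-y_i)^T.$$

Return the mean of $u_1,\dots,u_m$.

**Algorithm 2.** Set

$$\beta=\frac1{40N},\quad b=\Delta\sqrt{\frac N\delta},\quad R_t=(1-\beta)^t\sqrt{\frac{3N\Delta}{\delta}},\quad x_{t,i}=R_t|\phi_i|,\quad \nu_i=\frac{\pi_i|\phi_i|^2}{N\Delta}.$$

Let $p_{t,i}=0$ if $x_{t,i}<\Delta/6$, and $p_{t,i}=\min\{1,b/x_{t,i}\}$ otherwise. Let $T$ be the first integer for which $\Omega_T=\beta\Delta\sum_{t=1}^TR_t^{-2}$ exceeds $4/\epsilon$.

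Start from $\theta_0=0$. For $t=0,\dots,T-1$:

1. Compute $u_t=u(\theta_t)$.
2. Independently of the past, select point $i$ with probability $\nu_ip_{t,i}$, and select no point with the remaining probability.
3. Put $G_t=\frac{\pi_i}{\nu_ip_{t,i}}\phi_i(u_{t,i}-y_i)^T$ if $i$ was selected, and $G_t=0$ if no point was.
4. Set $\theta_{t+1}=(1-\beta)\theta_t+\beta\Phi u_t-2\beta G_t$.

Average the $u_t$ with weights proportional to $R_{t+1}^{-2}$, and return the most likely class at each point.

We describe the algorithms in exact arithmetic. Their analysis uses only (4) and the optimality condition of (5). Rational features satisfy (4) after an arbitrarily small increase of $N$, and rounding the solution of (5) acts as an arbitrarily small increase of $H$. Polynomially many bits therefore suffice.

## 3 Examples and Comparisons

**Sparse graphs.** Consider a regular graph with $\lambda_3\le0.4$ and two classes, in which every vertex has at least three quarters of its neighbors in its own class. Taking $\gamma=0.5$ and $\lambda=0.4$ gives $H=0$ and $N\le12$. The expected error is at most $36/l$, and a constant number of selected labels recovers all $n$ labels with probability $0.99$. This holds although a quarter of the edges may be cut.

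**General bounds on $N$.** For $\gamma>0$ and $\lambda=\gamma/2$, the inequality $(x-\lambda)_+\le x^2/(4\lambda)$ gives $N\le\max\{1,\sum_j\lambda_j^2/\gamma^2\}$. In the dense setting of [1, 3] this is at most $1/\gamma^2$. On a simple $d$-regular graph it is at most $n/(d\gamma^2)$. Taking $S$ to be the negative of a weighted adjacency matrix, Theorem 3 lists all $\frac{1+\gamma}{1-\gamma}$-locally stable cuts in the sense of [11, 12].

**Comparison with LP.** The Appendix gives graphs with $H=0$ and $N\le25$ on which LP has error at least $1/600$ even with a number of labels linear in $n$.

**Sharpness.** Take a weighted perfect matching with $k\ge2$ edges, degree normalization, $\gamma=1$ and $\lambda=0$. Then $N=k$, and exactly $q^k$ labelings have margin $1$. Exact recovery needs $\Omega(k)$ labels. If $l\ge k$ and $k-1$ of the edges have mass $1/l$ each, every learner has worst-case expected error at least $(k-1)/(8l)$. Thus the rate in Theorem 1 and the exponent in Theorem 3(a) are optimal up to constants. Here $\lambda_1=\gamma$, so the inequality in (3) must also be strict.

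**Scope.** The results are transductive, and Theorem 4 concerns random labels only. We do not know whether the logarithm in Theorem 2 is necessary. We report no experiments.

## 4 Appendix

Write $\theta^*=\Phi y$. For a soft labeling $u$, write $z=u-y$, $e_i=1-u_{i,c_i}$ and $e=\mathrm{err}(u)$. By (4) and the Cauchy–Schwarz inequality,

$$|z_i|^2\le2e_i^2\le2e_i,\qquad |\Phi z|^2\le2N\Delta e,\qquad|\theta^*|^2\le N\Delta. \tag{6}$$

**Lemma 1.** *For every $\theta$, the soft labeling $u=u(\theta)$ satisfies $\langle\theta-\theta^*,\Phi z\rangle\ge\Delta(e-H)$.*

*Proof.* Since $y$ is feasible in (5), first-order optimality gives $\langle\theta,\Phi z\rangle\ge\langle Bu,z\rangle$. The right side is at least $\langle By,z\rangle$ because $B\succeq0$. Put $g=(M-\lambda I)y$. By (4),

$$\langle\theta-\theta^*,\Phi z\rangle\ge\langle(B-\Phi^*\Phi)y,z\rangle=\langle g,y-u\rangle=\sum_i\pi_i\sum_{c\ne c_i}u_{i,c}\,(g_{i,c_i}-g_{i,c}).$$

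By (1), each difference $g_{i,c_i}-g_{i,c}$ is at least $\gamma_i-\lambda\ge\Delta-(\gamma-\gamma_i)_+$. Since $\sum_{c\ne c_i}u_{i,c}=e_i\le1$, the sum is at least $\Delta e-\Delta H$. □

**Proof of Theorem 1.** Put $\Theta_t=\theta_t-\theta^*$. The matrix $\theta_1$ is a mean of $m$ independent unbiased estimates of $\theta^*$, each with second moment at most $N\Delta$. Hence $\mathbb E|\Theta_1|^2\le N\Delta/m$.

Given the past, $\phi_i(u_{t,i}-y_i)^T$ has mean $\Phi(u_t-y)$ and second moment at most $2N\Delta$. Lemma 1 therefore gives

$$\mathbb E|\Theta_{t+1}|^2\le\mathbb E|\Theta_t|^2-\frac{2\Delta}m\big(\mathbb E\,\mathrm{err}(u_t)-H\big)+\frac{2N\Delta}{m^2}.$$

Sum over $t$ and use that $\mathrm{err}$ is affine. The output $u$ satisfies $2\Delta(\mathbb E\,\mathrm{err}(u)-H)\le3N\Delta/m$, which is the claim. □

**Proof of Theorem 2.** *Labels and time.* For each $i$, the sequence $x_{t,i}$ is geometric with ratio $1-\beta$. So

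$$\sum_{t:\,x_{t,i}>b}\frac b{x_{t,i}}\le\frac1\beta,\qquad\sum_{t:\,x_{t,i}\le b}\frac{x_{t,i}}b\le\frac1\beta. \tag{7}$$

At most $1+\beta^{-1}\ln(6b/\Delta)$ of its terms lie in $[\Delta/6,b]$. Hence $\sum_tp_{t,i}=O(N\log(2N/\delta))$. Since $\sum_i\nu_i\le1$, the same bound holds for the expected number of selected points. The selection probabilities do not involve the labels. Also $T=O(N\log(2N/(\delta\epsilon)))$.

*One step.* Fix the past at time $t$, and suppose that $\Theta_t=\theta_t-\theta^*$ has norm at most $R_t$. Let $z$, $e_i$ and $e$ refer to $u_t$. The update is

$$\Theta_{t+1}=(1-\beta)\Theta_t+\beta\xi,\qquad\xi=\Phi z-2G_t,$$

and

$$\mathbb E\,\xi=-\Phi z+2\sum_{i:\,p_{t,i}=0}\pi_i\phi_iz_i^T.$$

Every point in the last sum has $R_t|\phi_i|<\Delta/6$. Lemma 1 and (6) give

$$\langle\Theta_t,\mathbb E\,\xi\rangle\le-\Delta(e-H)+\tfrac{\sqrt2}3\Delta e\le-\tfrac12\Delta e+\Delta H. \tag{8}$$

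Put $\rho_t=\sum_{i:\,x_{t,i}>b}\pi_ix_{t,i}/b$. Then

$$\mathbb E|G_t|^2=N\Delta\sum_{i:\,p_{t,i}>0}\frac{\pi_i|z_i|^2}{p_{t,i}}\le2N\Delta(e+\rho_t).$$

It follows that

$$\mathbb E|\xi|^2\le3|\Phi z|^2+6\,\mathbb E|G_t|^2\le N\Delta(18e+12\rho_t).$$

Combine this with (8), using $\beta N=1/40$ and $\beta\le1/40$, to get

$$\mathbb E|\Theta_{t+1}|^2\le(1-\beta)^2|\Theta_t|^2-\tfrac12\beta\Delta e+\beta\Delta(2H+0.3\rho_t). \tag{9}$$

*All steps.* Define

$$Z_t=\frac{|\Theta_t|^2}{R_t^2}+\frac{\beta\Delta}2\sum_{t'<t}\frac{\mathrm{err}(u_{t'})}{R_{t'+1}^2}.$$

Let $\sigma$ be the first time at which $Z_t>1$, or $T$ if there is no such time up to $T$. Inequality (9) applies whenever $t<\sigma$. Dividing it by $R_{t+1}^2$ and summing gives

$$\mathbb EZ_\sigma\le Z_0+2H\Omega_T+\frac{0.3\,\beta\Delta}{(1-\beta)^2}\sum_{t\ge0}\frac{\rho_t}{R_t^2}. \tag{10}$$

We show that each of the three terms is at most $\delta/3$. For the first, this follows from (6).

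For the second, $\Omega_1<4$ implies $T\ge2$. Hence $\Omega_T\le3\Omega_{T-1}\le12/\epsilon$, and $2H\Omega_T\le\delta/3$.

For the third, (7) gives

$$\beta\sum_t\frac{\rho_t}{R_t^2}=\frac\beta{b^2}\sum_i\pi_i|\phi_i|^2\sum_{t:\,x_{t,i}>b}\frac b{x_{t,i}}\le\frac{N\Delta}{b^2}=\frac\delta\Delta,$$

and $0.3/(1-\beta)^2\le1/3$.

Thus $\mathbb EZ_\sigma\le\delta$. By Markov's inequality, $Z_\sigma\le1$ with probability at least $1-\delta$. On that event $\sigma=T$, and the weighted average of the $u_t$ has error at most $2/\Omega_T<\epsilon/2$. Its most likely classes have error less than $\epsilon$. □

**Proof of Theorem 3.** Run Algorithm 2 with $\delta=1/2$, but guess every requested label. When $i$ is selected at time $t$, put $\alpha=\frac12\min\{1,x_{t,i}/b\}$. Guess the most likely class of $u_{t,i}$ with probability $1-\alpha$, and a uniformly random class otherwise. We claim that, for an absolute constant $C$ and every $y$ with $H(y)\le\epsilon/144$,

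$$\Pr[\text{the output has error less than }\epsilon\text{ with respect to }y]\ge q^{-CN}. \tag{11}$$

Consider the run that receives the true labels $y$. It is determined by the selected points. Let $L_t$ be minus the logarithm of the probability that the guess at step $t$ of this run would be correct, with $L_t=0$ if no point is selected. Let $e_{t,i}=1-u_{t,i,c_i}$.

If $x_{t,i}>b$, then $L_t\le\ln(2q)$. Suppose instead that $x_{t,i}\le b$. The most likely class can be wrong only if $e_{t,i}\ge1/2$, so

$$L_t\le2\alpha+2e_{t,i}\ln\frac q\alpha\le\frac{x_{t,i}}b+2e_{t,i}\frac{b^2}{x_{t,i}^2}\ln(2q).$$

Since $b^2=2N\Delta^2$, we have $\nu_ib^2/x_{t,i}^2=2\Delta\pi_i/R_t^2$. Put $L=\sum_{t<\sigma}L_t$. Using (7) and $\mathbb EZ_\sigma\le1/2$,

$$\mathbb EL\le\frac{\ln(2q)}\beta+\frac1\beta+4\Delta\ln(2q)\ \mathbb E\sum_{t<\sigma}\frac{\mathrm{err}(u_t)}{R_t^2}\le\frac{6\ln(2q)}\beta=240N\ln(2q).$$

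With probability at least $1/4$, therefore, both $Z_\sigma\le1$ and $L\le960N\ln(2q)$ hold. Given such a sequence of selected points, all guesses are correct with probability $e^{-L}$. The guessing run then coincides with a successful true run. The total probability is at least $\frac14(2q)^{-960N}$, which proves (11).

(a) Take $\epsilon=\min_i\pi_i$. By (11), each labeling with $H=0$ is output exactly with probability at least $q^{-CN}$. So there are at most $q^{CN}$ of them. Repeating the procedure $O(q^{CN}N\log q)$ times finds them all with probability $0.99$. The margins and the given labels can be checked directly.

(b) Suppose $y$ and $y'$ differ on a set $U$. All margins lie in $[-1,1]$, so a margin in $U$ changes by at most $2$. For $i\notin U$, the margin changes by at most $2\sum_{j\in U}|M_{ij}|$. By symmetry, $\sum_i\pi_i|M_{ij}|\le\pi_j$. Hence

$$H(y')\le H(y)+4\pi(U)/\Delta. \tag{12}$$

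Let $y$ be optimal. Repeat the procedure $O(q^{CN})$ times for each $\epsilon=2^j\min_i\pi_i\le1$, $j\ge0$. Impose the given labels on every output, which can only bring it closer to $y$.

If $144H(y)\le\min_i\pi_i$, we find $y$ itself with probability $0.99$. If $144H(y)>1/2$, every labeling is within distance $288H(y)$ of $y$. Otherwise some $\epsilon$ in the grid lies in $[144H(y),288H(y)]$, and (11) gives an output within that distance with probability $0.99$. By (12), the best output is within a factor $1+1152/\Delta$ of optimal. □

The lower bound rests on the fact that margins can carry out a computation without creating large eigenvalues.

**Lemma 2.** *Take $J$ formulas made of three-input majority gates, each with between $1$ and $D$ levels of gates. Their inputs are $s$ variables, the negations of these variables, and the constants $\pm1$. For $0<\Delta\le1/25$, one can construct a graph with nonnegative weights whose vertices are the gates, the literals that occur and the two constants. Under degree normalization it has these properties.*

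*(i) For every assignment of the variables, labeling each vertex by its value gives all margins at least $1/2+\Delta$.*

*(ii) At most $2s+2$ eigenvalues exceed $1/2$.*

*(iii) The literals and the non-root gates have total mass at most $5\Delta\,72^D$. The roots have equal masses, with total at least $1/12$ if $5\Delta\,72^D\le1$.*

*Proof.* For a gate at depth $h$ put $\kappa=24^h$, where roots have depth $0$. Join the gate to each of its three inputs with weight $\kappa$, adding the weights of parallel edges. The edge to its parent, if there is one, then has weight $\kappa/24$.

Prescribe the degree $w=5\kappa$ for a non-root gate and $w=1/(5\Delta)\ge5$ for a root. Give each gate a loop of weight $w/2-3\kappa/4$. Its unused degree is at least $w/2-(9/4+1/24)\kappa>0$. Split this equally between edges to the two constants. Finally, give each literal and each constant a loop of four times its other incident weight.

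(i) Literals and constants have margin at least $3/5$. At a gate, the two added edges to the constants cancel, and the three inputs contribute at least $\kappa$. So $w$ times its margin is at least

$$w/2-3\kappa/4+\kappa-\kappa/24\ge w/2+\kappa/5\ge w(1/2+\Delta).$$

(ii) Let $f$ be a real vector supported on the gates. On each edge between two gates use $2f_{\rm parent}f_{\rm child}\le f_{\rm parent}^2/6+6f_{\rm child}^2$. In the resulting bound on $f^TSf$, the coefficient of $f_i^2$ is at most

$$w/2-3\kappa/4+3\kappa/6+6\kappa/24=w/2.$$

Thus $\langle f,Mf\rangle\le\frac12\langle f,f\rangle$ on a subspace of codimension at most $2s+2$. The Courant–Fischer theorem gives (ii).

(iii) In one formula, the values of $\kappa$ sum to at most $72^D/71$. The formula contributes at most $5$ times this sum to the degrees of non-root gates, and at most $15$ times this sum to the degrees of literals. The total is at most $72^D$, while its root has degree $1/(5\Delta)$. This proves the first claim.

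The total degree of the graph is at most $6$ times that of the gates. If $5\Delta\,72^D\le1$, the roots carry at least half of the degree of the gates. □

**Proof of Theorem 4.** Let $F$ be the pseudorandom function, with one output bit and keys of length $s$. For a fixed input, its value is a formula in the key. Push negations to the variables, and write AND and OR as majorities with a constant. The depth is $D=O(\log s)$, so $72^D\le s^a$ for some constant $a\ge1$.

Choose an integer $K\ge(a+2)/\epsilon$. Put $\Delta=s^{-K}$, $\gamma=1/2+\Delta$ and $J=s^{K+2}$. Apply Lemma 2 to the formulas for the first $J$ inputs of $F$. The graph does not depend on the key and is built in time polynomial in $s$.

Since $\lambda_1=1$, Lemma 2(ii) gives $1/(2\Delta)\le N\le(s+1)/\Delta$. Condition (3) holds for every integer $r$ with $N<r\le n$. On the other hand, the roots are pairwise nonadjacent and have $M_{ii}\ge1/2-4\Delta$, so $\lambda_J\ge1/2-4\Delta$. For $r\le J$, the mean of the top $r$ eigenvalues is therefore at least $1/2-4\Delta+1/(2r)$. Thus (3) fails for $r\le1/(10\Delta)$. For large $s$, both $N$ and the least $r$ lie in $[s^K/10,\,3s^{K+1}]$, and we use nothing else about them.

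(a) Let $y,y'$ have all margins at least $\gamma$ and differ on mass $e$, and put $z=y-y'$. At a point where they differ, adding the two margin inequalities gives $z_i\cdot(Mz)_i\ge2\gamma$. By (4),

$$|\Phi z|^2\ge\langle z,(M-\lambda I)z\rangle\ge2\Delta e.$$

Let $Y_0$ be a maximal set of such labelings with pairwise distances greater than $1/l^2$. Their images under $\Phi$ lie in a ball of radius $\sqrt{N\Delta}$ in dimension $2k$. Comparing volumes gives $|Y_0|\le(1+l\sqrt{2N})^{2k}$.

The learner returns any member of $Y_0$ consistent with the $l$ labels. By maximality, one exists with probability at least $1-1/l$. The probability that some consistent member has error above $t$ is at most $|Y_0|e^{-tl}$. So the expected error is at most $(\ln|Y_0|+2)/l$. Here $k\le2s+2$, and $l$ is at least $s^2/10$ and polynomial in $s$. The error is therefore $O(\log s/s)$.

(b) Now $l\le3s^{K-a-1}$. Given a polynomial-time learner and an oracle, construct the following distinguisher. Draw $l$ points from $\pi$, and independently a uniformly random test root. If the sample contains a literal, a non-root gate or the test root, output a fair coin. By Lemma 2(iii), this happens with probability at most $5l\,s^{a-K}+l/J=o(1)$.

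Otherwise label the sampled constants by their values and the sampled roots by the oracle. Run the learner, and accept if its prediction at the test root agrees with the oracle.

For a truly random function the acceptance probability is $1/2$. By pseudorandomness it is $1/2+o(1)$ for $F$ with a random key. Hence, averaged over keys, the learner errs on at least a $1/2-o(1)$ fraction of the roots. The roots have mass at least $1/12$, and every key gives a labeling with $H=0$. □

**The example for LP.** Apply Lemma 2 with $s=0$ and $\Delta=1/25$ to $J$ copies of $\mathrm{maj}(+1,g,g')$, where $g$ and $g'$ are both $\mathrm{maj}(+1,-1,-1)$. With $\lambda=1/2$ we have $n=3J+2$, $H=0$ and $N\le25$. Every root has label $-1$, and the roots have total mass at least $5/(6\cdot245)=1/294$.

Give LP the labels of the two constants and of any $J/2$ or fewer other points. In a copy with no labeled point, the harmonic solution $f\in[-1,1]^n$ satisfies

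$$78f_g=78f_{g'}=f_{\rm root}-24,\qquad 3.25f_{\rm root}=1+f_g+f_{g'}.$$

So $f_g=f_{g'}\ge-25/78$, and $f_{\rm root}>0$. At least half of the roots are misclassified, and the error exceeds $1/600$. □
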